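# Nonogram: A Proof of the Phase Transition for Inference, with Polynomial-Time Algorithms at Low and High Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonogram is a puzzle in which a picture must be recovered from the lengths of the runs of filled cells in its rows and columns. Deciding whether some cell is inferable, meaning that its value is forced, is co-NP-complete. Experiments of Foote and Krizanc suggest that on random boards inference has a phase transition in the density of filled cells. We prove that the two phases exist. Fill the cells of an $n\times n$ board independently with a fixed probability $\rho\in(0,1)$. There are absolute constants $0<\rho_0<\rho_1<1$ and $c>0$ such that, with probability tending to one, (1) if $\rho\le\rho_0$, no filled cell is inferable, and (2) if $\rho\ge\rho_1$, all but a fraction at most $(1-\rho)^c+o(1)$ of the cells are inferable. In both ranges, with probability tending to one, a polynomial-time algorithm solves the puzzle and determines exactly which filled cells are inferable. Our constants are close to 0 and 1, and we do not prove that a single threshold separates the phases.

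**Keywords:** Nonogram · Combinatorial Puzzles · Phase Transition · Average-Case Complexity

## 1 Introduction

A Nonogram gives, for each *line* (row or column) of a grid, a *description*: the sequence of lengths of its runs of filled cells. We call these lengths *entries*. A *solution* is a filling that matches every description, and a cell is *inferable* if it has the same value in every solution.

Deciding whether a solution exists is NP-complete [11]. Foote and Krizanc [5] showed that deciding whether an inferable cell exists is co-NP-complete. To explain why the puzzle can nevertheless be played, they turned to random boards. A picture $X\in\{0,1\}^{n\times n}$ has each cell filled independently with probability $\rho$, and the player receives its descriptions. For $n\le25$ they saw the proportion of filled cells that are inferable jump from nearly zero to nearly one, at a density between 0.39 and 0.42. They also found that the effort of a SAT solver peaks there. This raises two questions. Do the two phases persist as $n\to\infty$? Is the puzzle tractable within them?

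The earlier evidence on these questions is experimental [2,5], as it is for Minesweeper [4]. The closest asymptotic results that we know concern a single line, and ask whether its description alone forces a cell [3]. At a fixed density and for large $n$ this almost never happens, because each line has linear slack while its runs have logarithmic length. Any inference must therefore combine several lines.

We answer both questions for all sufficiently small and all sufficiently large fixed densities. The low-density proof is a multiscale construction, in the tradition of work on embedding random sequences [1,6]. Its base case uses the interchanges of Ryser [10]. The high-density proof is a counting argument of Peierls type [9], applied to the automata used in the encoding of [5]. Neither proof uses a result from these papers.

In Section 2 we show that at low density the puzzle has two solutions with no filled cell in common, and we construct them. In Section 3 we show that at high density most cells are inferable, and we give an algorithm that finds them all. In Section 4 we compare these results with the experiments. Throughout, $\rho$ is fixed, *whp* means with probability tending to one as $n\to\infty$, and $\log$ is the natural logarithm.

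## 2 No Filled Cell is Inferable at Low Density

**Theorem 1.** *There is $\rho_0>0$ such that, for fixed $0<\rho\le\rho_0$, the following hold whp.*

1. *The puzzle has two solutions with no filled cell in common.*
2. *Every cell at distance at least $3n^{0.9}$ from the border is filled in some solution.*

*These solutions can be found from the descriptions in polynomial time. In particular, whp no filled cell is inferable, and only $O(n^{1.9})$ empty cells are.*

We cut the board into blocks, cut the descriptions into matching pieces, and solve each block recursively. At every scale a few pieces are too irregular for the recursion. Each of their entries gets a block to itself, in which the crossing lines contribute entries equal to 1.

Put $\beta=1/100$. We take a large absolute constant $C_0$, and then $\rho_0$ small in terms of $C_0$. Implied constants are absolute, except in Section 2.4.

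### 2.1 Bands and times

Let $K=\lceil n^{0.1}\rceil$. Define scales by $N_M=n/K$ and $N_{m-1}=N_m^{1/10}$, where $M$ is chosen so that $C_0\le N_0<C_0^{10}$. Put $k_m=\lceil10\log N_m\rceil$.

Split $\{1,\dots,n\}$ into $K$ intervals of nearly equal size, the *bands* of level $M$. Split each band of level $m\ge1$ into *sub-bands* of level $m-1$, of size $\lfloor N_{m-1}\rfloor$ or $\lfloor N_{m-1}\rfloor+1$. The size of a level-$m$ band is thus within 1 of $N_m$. We use the same bands for rows and columns. The definitions below are given for rows and apply equally to columns.

Let $r_i$ be the sum of the description of row $i$, and let $\mu$ be the average of the $r_i$. Whp
$$|r_i/\mu-1|\le n^{-1/3}\quad\text{and}\quad |r_i/(\rho n)-1|\le0.1\qquad\text{for all } i,$$
and we assume this.

Regard the description of row $i$ as a sequence of $r_i$ *units*, an entry $l$ consisting of $l$ consecutive units. Give the $s$-th unit the *time* $(s-\theta_i)\mu/r_i$, where the numbers $\theta_i\in(0,1)$ depend only on the row sums and make all times distinct. Each line then has about one unit per unit of time. The time of an entry is that of its first unit. A unit is a *bond* if the next unit belongs to the same entry.

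Let $\tau$ be an integer, and write $W_m(\tau)=[\tau-N_m,\tau+N_m]$. A band of level 0 is *good at $\tau$* if it has no bond with time in $W_0(\tau)$. A band $I$ of level $m\ge1$ is good at $\tau$ if the following hold.

* **(G1)** No unit of $I$ with time in $W_m(\tau)$ begins a string of $\lfloor\log N_m\rfloor$ consecutive bonds. Thus the entries in this window are at most $\log N_m$.
* **(G2)** For every integer $\tau'\in W_m(\tau)$ there is a *port*: $2k_m$ consecutive lines of $I$, not including its first or last line, that have no bond within time 5 of $\tau'$.
* **(G3)** There are no 25 pairs $(I',\tau')$, each with $I'$ a sub-band that is not good at $\tau'\in W_m(\tau)$, such that any two pairs have different sub-bands or times more than $4N_{m-1}$ apart.

A good band of level 0 also has ports, at all times within $N_0-5$ of $\tau$.

**Lemma 1.** *Whp every band of level $M$ is good at every integer time in $[0,\mu]$, and every string of consecutive entries larger than 1 has sum at most $\log n$.*

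*Proof.* Condition on the row sums. The rows remain independent. In a row with sum $r$, the $r+1$ gaps around the filled cells form a uniform composition of $n-r$, and bonds correspond to interior gaps of length zero. Given that $a$ specified interior gaps are zero and $b$ others are positive, a further one is zero with probability
$$\frac{r-a}{n-a-b}\le\frac r{n-r}\le2\rho .$$
So the bonds are stochastically dominated by independent bonds of probability $2\rho$. The events to be excluded are increasing, so we may work with independent bonds.

We show by induction that a level-$m$ band fails to be good at $\tau$ with probability at most $N_m^{-40}$. For $m=0$ this holds when $\rho_0$ is small. Let $m\ge1$.

* (G1) fails with probability at most $3N_m^2(2\rho)^{\lfloor\log N_m\rfloor}\le N_m^{-41}$.
* A given group of $2k_m$ interior lines is a port at $\tau'$ with probability at least $(1-2\rho)^{26k_m}\ge N_m^{-1/4}$. There are at least $N_m/(3k_m)$ disjoint groups, so (G2) fails with probability at most $N_m^{-41}$.
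* Goodness at level $m-1$ depends only on bonds within time $2N_{m-1}$. The 25 events in (G3) are therefore independent, and (G3) fails with probability at most $(N_m^2N_{m-1}^{-40})^{25}=N_m^{-50}$.

A union bound gives the first assertion. If the second fails, then among some $x=\lfloor\log n\rfloor$ consecutive units at least $\lfloor x/2\rfloor$ are bonds. This has probability at most $n^22^x(2\rho)^{\lfloor x/2\rfloor}=o(1)$. The columns are handled in the same way, conditioning on the column sums instead. ∎

The rest of the proof is deterministic.

### 2.2 Jobs

Suppose that a level-$m$ band is good at an integer time in $[a,b]\subseteq[0,\mu]$, where $b-a\le N_m/2$. By (G1), in each of its lines the entries with times in $(a,b]$ have sum
$$b-a+O(N_m^{2/3}).\tag{1}$$

A *job* of level $m$ consists of such a band and interval, together with a string of consecutive entries from each line of the band, called its *piece*. We require two properties.

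* The pieces are obtained from the entries with times in $(a,b]$ by adding or removing entries at the two ends. The entries added or removed, over all lines, have sum at most $\log^2N_m$. A line that is affected is called *perturbed*.
* The sum $T$ of all the pieces, called the *total*, satisfies
$$\left|T/(\beta N_m^2)-1\right|\le N_m^{-1/10}.\tag{2}$$

By (1), the duration $b-a$ and the sum of each piece are $\beta N_m(1+O(N_m^{-1/10}))$. All entries of the job have times in the window in which the band is good.

**Lemma 2.** *Let a level-$m$ band be good at every integer time in $[a,b]\subseteq[0,\mu]$. Let $T_1,\dots,T_h$ be integers satisfying (2), let $0\le k\le k_m$, and let $0\le g\le h$. Suppose that the entries with times in $(a,b]$ have sum $k+\sum_jT_j$. Then these entries can be divided, respecting their order in each line, into*

* *jobs with totals $T_1,\dots,T_h$, and*
* *between the $g$-th and $(g+1)$-st jobs, one entry 1 from each of $k$ consecutive lines, none of them the first or last line of the band.*

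*Proof.* Put $t_0=a$ and $t_h=b$. For $0<j<h$ let $S_j=T_1+\dots+T_j$, increased by $k$ if $g<j$. Let $t_j$ be the largest time of an entry such that the entries in $(a,t_j]$ have sum at most $S_j$. The shortfall is less than $\log N_m$.

Take a port at $\lfloor t_j\rfloor$. In each of its lines, the entries immediately before and after $t_j$ equal 1. Make up the shortfall by moving the entry after $t_j$ to the earlier job, in as many lines of the first half of the port as are needed.

If $g<h$, set aside the entry after $t_g$ in $k$ consecutive lines of the second half of the port at $\lfloor t_g\rfloor$. If $g=h$, use the entries before $t_h$ instead. The totals are now as required. By (1), each interval $(t_{j-1},t_j]$ has duration about $\beta N_m$, and each job is changed by at most $4k_m\le\log^2N_m$ units. ∎

### 2.3 Solving a pair of jobs

**Lemma 3.** *Every band $J$ has disjoint subsets $A(J)$ and $B(J)$ with the following property. Suppose we are given a row job on $I$ and a column job on $J$, of the same level and with the same total. Then $I\times J$ has a filling whose descriptions are the pieces of the two jobs, and in which*

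* *the first row uses only columns in $A(J)$, and the last row only columns in $B(J)$;*
* *the first column uses only rows in $A(I)$, and the last column only rows in $B(I)$.*

The last two conditions ensure that when two such fillings of the same level are placed side by side, no runs merge across their common side.

*Proof.* We use induction on the level $m$.

**Level 0.** All entries are 1, and each line needs between $0.009N_0$ and $0.011N_0$ of them. We must meet these demands without filling two adjacent cells. Let $A(J)$ and $B(J)$ be the odd and the even members of $J$. First complete the four border lines, using the permitted parities and avoiding the corners.

Now fill interior cells, never exceeding a demand. Call an interior cell *available* if neither it nor a neighbour is filled. Each interior line has at least $0.94N_0$ available cells. If we are not finished then, as the totals are equal, some interior row $i$ and some interior column $j$ are both short. Let $S$ be the set of columns available in row $i$, and $S'$ the set of rows available in column $j$.

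If a column in $S$ is short, fill its cell in row $i$. Otherwise the columns in $S$ contain at least $0.008N_0^2$ filled interior cells, while the rows outside $S'$ contain at most $0.001N_0^2$. So some $(i',j')\in S'\times S$ is filled. Empty it, and fill $(i,j')$ and $(i',j)$. These two cells differ in both coordinates, so they are not adjacent. In either case the number of filled cells increases by one.

**Level $m\ge1$.** Write $N=N_{m-1}$, so that $N_m=N^{10}$, and put $Q=\lfloor N\rfloor$. Each of $I$ and $J$ has $N^9(1+O(1/N))$ sub-bands, which we number in order. They divide $I\times J$ into *blocks*. Call the sub-band $J_v$ *reserved* if $v\equiv0$ or $1\pmod Q$, and set
$$A(J)=\bigcup_{v\equiv0}J_v\ \cup\bigcup_{v\not\equiv0,1}A(J_v),\qquad 
B(J)=\bigcup_{v\equiv1}J_v\ \cup\bigcup_{v\not\equiv0,1}B(J_v).$$

A sub-band of either job is *defective* if it contains a perturbed line or fails to be good at some integer time in the job's interval. It is *exceptional* if it is defective, next to a defective sub-band, first, or last. All other sub-bands are *ordinary*. By (G3), there are $O(\log^2N)$ exceptional sub-bands.

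*Step 1: cut the exceptional sub-bands.* Divide the job's interval into $h=\lfloor N^9-N^{8.5}\rfloor$ equal intervals. This cuts the pieces of an exceptional sub-band into $h$ parts, with any perturbation falling in the first and last parts.

Break a part up into *loose entries* if it is perturbed, or if the sub-band fails to be good at an integer time in its interval. By (1), every other part has total $\beta N^2(1+O(N^{-1/3}))$, and so is a job of level $m-1$.

By (G3), only $O(\log^2N)$ parts are broken up, so there are at most $N^3$ loose entries. They all belong to defective sub-bands. By (G1), each is at most $\log N_m\le k_{m-1}$.

*Step 2: place them.* Take the exceptional row sub-bands one at a time. List the jobs and loose entries of the current one in time order, and assign them to blocks from left to right, using only ordinary column sub-bands.

* A job takes the next column sub-band that is not reserved.
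* A loose entry takes the next column sub-band $J_v$ with $v\equiv0\pmod Q$ that no loose entry has yet used. In the last row sub-band we use $v\equiv1$ instead.

This passes through at most $h+O(N^8)+O(QN^3)$ column sub-bands, so there is enough room. Do the same for the exceptional column sub-bands, using ordinary row sub-bands. Blocks of exceptional sub-bands to which nothing has been assigned will stay empty.

*Step 3: balance the ordinary sub-bands.* For an ordinary row sub-band $I_u$, let $R_u$ be the sum of its pieces minus the sum of everything assigned to its blocks in Step 2. Define $C_v$ likewise for ordinary column sub-bands. The two jobs have equal totals, so $\sum R_u=\sum C_v$. Moreover $R_u$ and $C_v$ are all $\beta N^{11}(1+O(1/N))$.

The real matrix with entries $R_uC_v/\sum_{u'}R_{u'}$ has these row and column sums. By the integrality of network flows, it can be rounded entry by entry to an integer matrix $(T_{uv})$ with the same sums. Each $T_{uv}$ is $\beta N^2(1+O(1/N))$, and so satisfies (2) at level $m-1$.

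Along an ordinary sub-band, the blocks now prescribe a sequence of totals, coming from the $T_{uv}$ and from the jobs of Step 2. At most one further block holds a loose entry, of some length $k\le k_{m-1}$. Cut the sub-band accordingly by Lemma 2.

*Step 4: fill the blocks.* A block that has received two jobs with equal totals is filled by induction. A block with a loose row entry $k$ has also received an entry 1 from each of $k$ consecutive columns. There we fill the $k$ cells in which the row meets these columns. Loose column entries are treated symmetrically.

It remains to check that no runs merge across blocks. Between two blocks filled by induction, this follows from the inductive hypothesis. A loose row entry does not touch the left or right side of its block. The blocks above and below it lie in exceptional row sub-bands, because its own sub-band is defective. They also lie in a reserved column sub-band that no other loose entry uses, so they are empty. The same holds for loose column entries.

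Finally, the first and last sub-bands are exceptional, so the rules of Step 2 give the conditions involving $A$ and $B$. ∎

### 2.4 Proof of Theorem 1

The bands of level $M$ divide the board into a $K\times K$ array of blocks. Let $h=\lfloor\mu/(\beta N_M)\rfloor$. Then $h=\Theta(K)$, and $h\le K/10$ when $\rho_0$ is small. Choose $h$ cyclic diagonals of the array, two of which are consecutive, and call their blocks *active*. The active blocks form a connected $h$-regular bipartite graph on the row and column bands.

Give each active block the total $\lfloor\mu N_M/h\rfloor=\beta N_M^2(1+O(n^{-0.1}))$. Along each band these totals miss the sum of the descriptions by $O(n^{2/3}N_M)$. The row errors and the column errors have the same sum, so they can be corrected along a spanning tree of the graph. This changes each total by $O(n^{5/3})$. Since $N_M\sim n^{0.9}$, the corrected totals satisfy (2).

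Cut every band by Lemma 2, fill the active blocks by Lemma 3, and leave the other blocks empty. The result is a solution. Two disjoint choices of diagonals prove part 1.

For part 2, let the cell $(i,j)$ lie in block $(u,v)$, so that $3\le u,v\le K-2$. Choose the diagonals at offsets $-2,2,3,\dots,h$ from the one through $(u,v)$. Then $(u,v)$ and its four neighbours are inactive, and there are active blocks on all four sides of it. Choose the totals as before, with the sums for row band $u$ and column band $v$ each reduced by one.

At the cut of row band $u$ that corresponds to this block, set aside the next entry 1 of row $i$. Move any entries of that row between the cut and this entry to the earlier job. By Lemma 1 they have sum at most $\log n$. The resulting error, of either sign, is at most $k_M$, and is corrected in other lines of the port as in Lemma 2. Do the same for column $j$, and use the two entries set aside to fill $(i,j)$.

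Every step is a greedy choice, a search for a port or an interchange, or a flow computation. The recursion works on disjoint blocks, so the running time is polynomial. ∎

## 3 Inference is Polynomial on Random Boards of High Density

**Theorem 2.** *There are constants $\rho_1<1$ and $c>0$, and a polynomial-time algorithm, such that the following hold for fixed $\rho_1\le\rho<1$.*

1. *Given only the descriptions, the algorithm whp outputs a solution and the exact set of inferable cells.*
2. *The proportion of inferable cells converges in probability to a constant $\varphi(\rho)$, with $1-(1-\rho)^c\le\varphi(\rho)<1$.*

The algorithm fills the board from one corner. A partial solution can be arbitrarily far from $X$, since the empty filling of a corner violates no description. We therefore keep a partial solution that has progressed as far as possible through the descriptions. We show that it can differ from $X$ only in small clusters, so that it can be updated by exhaustive search. Write $q=1-\rho$.

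### 3.1 Partial solutions and clusters

For a description $[l_1,\dots,l_t]$, let $w=1^{l_1}0\,1^{l_2}0\cdots1^{l_t}0$, and put $w_0=0$. Consider the deterministic automaton with states $0,\dots,|w|$, starting at 0. From state $s$ it *advances* to $s+1$ on reading $w_{s+1}$. If $w_s=0$, it *loops* at $s$ on reading 0. A line matches its description exactly when the automaton reads all of it and ends in state $|w|-1$ or $|w|$.

The last letter read in state $s$ is always $w_s$. A loop is either a *border loop*, at the first cell of a line, or an *inner loop*, at the second of two consecutive empty cells.

Order the cells $(i,j)$ by $i+j$, breaking ties by $i$, and let $\Lambda_t$ consist of the first $t$ cells. It contains a prefix of each line. A *partial solution* on $\Lambda=\Lambda_t$ is a filling whose prefixes can all be read by their automata, and in which every completed line matches its description. Let $\delta(Y)$ be its total number of loops, in rows and columns.

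All full solutions have the same number of loops. Indeed, a line has $n-|w|$ loops, plus one if its last cell is filled, and the descriptions fix the number of filled cells in the last row and the last column.

Let $Y_0,Y_1,Y_2$ be partial solutions on $\Lambda$. A *segment* of a line begins at a cell before which their three states agree and after which they do not. It ends at the first later cell after which they agree again. If there is no such cell, the segment is *open* and extends to the end of the prefix.

At the first cell of a segment one of the fillings loops, and the preceding cell, if any, is empty in all three. At the last cell of a closed segment one of the fillings loops, and that cell is empty in all three.

A cell is *disputed* if the fillings do not all agree on it. Such a cell lies in a row segment and a column segment, and we link these two segments. A *cluster* is a connected component of linked segments. Clusters can be changed independently:

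> **Exchange property.** Replacing $Y_a$ by $Y_b$ on the cells of a cluster $\mathcal K$ gives a partial solution. Its number of loops is $\delta(Y_a)-\delta_{\mathcal K}(Y_a)+\delta_{\mathcal K}(Y_b)$, where $\delta_{\mathcal K}$ counts loops on the segments of $\mathcal K$.

This holds because every cell that changes is disputed, so both of its segments belong to $\mathcal K$. In each line we are therefore replacing whole segments.

We attach three numbers to a cluster:

* its *weight* $z$, the number of pairs $(S,x)$ such that $S$ is one of its segments and $x\in S$ is empty in at least one of the three fillings;
* $d=\delta_{\mathcal K}(Y_0)+\delta_{\mathcal K}(Y_1)+\delta_{\mathcal K}(Y_2)$;
* $\iota$, the number of inner loops of $Y_0$ on its segments.

The number of segments is at most $\min(z,d)$. On a segment $S$, the state of $Y_a$ can lead that of $Y_b$ by at most $\delta_S(Y_b)$.

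**Lemma 4.** *There is a polynomial-time procedure that, given $\Lambda$, a disputed cell of a cluster, and a suitable string of $O(z)$ bits, outputs the segments of the cluster and the three fillings on them. It has access only to $Y_0$, and inspects exactly the cells of these segments and the cells immediately preceding them.*

*Proof.* Suppose we know one cell of a segment $S$, and its direction. The string gives, in unary, the numbers of $Y_0$-empty cells of $S$ before and after this cell, and says whether $S$ is open. Scanning $Y_0$ in both directions then locates $S$.

Deleting the loops from $Y_0|_S$ gives the letters of $w$ through which $Y_0$ advances. The string supplies the at most $\delta_S(Y_0)$ further letters that $Y_1$ or $Y_2$ may use. For $a=1,2$ it also says, at the start of $S$ and after each empty cell of $Y_a|_S$, whether the next step is a loop. This determines $Y_a|_S$, using a number of bits proportional to the contribution of $S$ to $z$.

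We now know the disputed cells of $S$, and continue with the perpendicular segments through them that have not yet been found. ∎

### 3.2 Clusters are small

In this subsection $Y_0=X$. The next lemma says that a large cluster must have many loops, but that few of them can be inner loops of $X$.

**Lemma 5.** *Let $\gamma=10^{-5}$, and let $q$ be sufficiently small. Fix $\Lambda$, a cell $x_0$, and $z\ge1$. With probability at least $1-q^{\gamma z}$, there are no $Y_1,Y_2$ for which $x_0$ is a disputed cell of a cluster of weight $z$ with*
$$d\le z/170\qquad\text{or}\qquad \iota\ge z/10^4 .$$

*Proof.* **Few loops.** Let $V$ be the set of cells covered by the cluster, and let $s\le2|V|$ be the total length of its segments. Let $E$ be the set of cells of $V$ that are empty in $X$, and put $e=|E|$. On a segment $S$, the filling $Y_a$ has at most $\delta_S(Y_a)$ more empty cells than $X$. Hence $z\le6e+d$. If $d\le z/170$, it follows that $e\ge z/7$ and $d\le e/28$.

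The *skeleton* of the cluster consists of the positions of its segments and of the loops of the three fillings on them. On each segment, the skeleton determines the three states relative to their common initial state. We use it to pair most cells of $V$ with other cells that must have the same value in $X$.

Let $x$ lie in a segment $S$, and suppose that none of the fillings loops at $x$ in $S$. Then $X$ advances at $x$ to some state $\sigma$, and some $Y_a$ is in a different state after $x$. Take the least such $a$. Suppose that $Y_a$ advances to $\sigma$ at a cell $y\in S$. Then $y\ne x$ and $Y_a(y)=X(x)$. There are two cases.

* If $y$ lies in no perpendicular segment of the cluster, it is not disputed. Put $x'=y$.
* Otherwise $y$ lies in a perpendicular segment $S'$. Suppose that $Y_a$ advances at $y$ in $S'$, and that $X$ advances to the same state somewhere in $S'$. Let $x'$ be the cell where it does so.

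In both cases $x'\in V\setminus\{x\}$ and $X(x')=X(x)$.

We made three suppositions. The first fails for at most $d$ pairs $(S,x)$. The second fails for at most $\delta_S(Y_a)$ cells for each $S$ and $a$, so for at most $d$ pairs in all. The third fails for at most $\delta_{S'}(Y_a)+\delta_{S'}(X)$ cells $y$ for each $S'$ and $a$. Since $(a,S',y)$ determines $(S,x)$, this accounts for at most $2d$ pairs.

The edges $xx'$ therefore form a graph on $V$ that is determined by the skeleton and has at most $4d$ isolated vertices. The set $E$ is a union of at most $e/2+2d$ of its components.

To count the possibilities, list the segments in breadth-first order, starting from one through $x_0$, and write them consecutively on a tape of length $s$. Use seven kinds of marks:

* the first cell of each segment;
* the cell where it meets its parent (for the first segment, the cell $x_0$);
* the cells where it meets its children;
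* the loops of each of the three fillings;
* one cell from each component in $E$.

There are at most $e/2+6d$ marks. Together with the direction of the first segment, they determine the skeleton and $E$. Using $\sum_{j\le k}\binom mj\le\lambda^{-k}(1+\lambda)^m$ with $\lambda=q/28$, the number of possibilities is at most
$$2\,(28/q)^{e/2+6d}\exp(qs/4).$$
For each of them, the empty cells of $X$ in $V$ are exactly $E$ with probability $q^e(1-q)^{|V|-e}\le(2q)^e\exp(-qs/2)$. Summing over $s$, and using $1\le d\le e/28$, gives at most
$$\frac8q\,(2q)^e(28/q)^{e/2+6d}\le(2q)^e(28/q)^{3e/4}\le(25q^{1/4})^e .$$
The sum over $d$ and over $e\ge z/7$ is at most $q^{z/40}$ for small $q$.

**Many inner loops.** Let $F$ be the set of empty cells inspected by the procedure of Lemma 4, so that $|F|\le2z$. At least $\iota/2$ cells of $F$ have their left or upper neighbour in $F$. Joining each of them to one such neighbour gives a forest. Thus $F$, as a subgraph of the grid, has at most $|F|-\iota/2$ components.

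Modify the procedure as follows. Whenever it sees an empty cell for the first time, it reads four more bits that announce which neighbours belong to $F$. It immediately inspects the announced cells that it has not yet seen, and treats them in the same way. With the correct string, which still has $O(z)$ bits, only the first cell of each component of $F$ is found unannounced. So at least $\iota/2$ previously unseen cells are announced, and all of them are empty.

For any fixed string, each previously unseen cell is empty with conditional probability $q$. A union bound over strings shows that $\iota\ge z/10^4$ has probability at most $2^{O(z)}q^{z/20000}$. For small $q$, the two bounds add up to at most $q^{\gamma z}$. ∎

**Lemma 6.** *There is an absolute constant $C$ such that, for small fixed $q$, the following holds whp for every $\Lambda_t$ and all partial solutions $Y_1,Y_2$ on it. If $\mathcal K$ is a union of at most two clusters and*
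$$\delta_{\mathcal K}(Y_a)\le\delta_{\mathcal K}(X)+2\qquad(a=1,2),$$
*then $\mathcal K$ has weight at most $C\log n$ and covers $O(q^{-1}\log^2n)$ cells.*

*Proof.* Take $q^\gamma\le\exp(-5)$. By Lemma 5 and a union bound over $t$, $x_0$ and $z>\log n$, whp every cluster satisfies
$$z\le170d+\log n,\qquad \iota\le z/10^4+\log n.\tag{3}$$
Let $L=\lceil100q^{-1}\log n\rceil$. By Chernoff's bound, whp every $L$ consecutive cells of a line include between $\log n$ and $200\log n$ empty cells of $X$.

We next bound the border loops of $X$ on the row segments of a cluster. Each occurs at a cell of the first column where $X=0$ and some $Y_a=1$. At most $L$ consecutive rows have a nonempty prefix shorter than $L$ in $\Lambda_t$, and they contribute $O(\log n)$ border loops. The other rows meet the first column in an initial interval $P$.

Fix $a$. Among the cells of $P$ in column segments of the cluster, let $n_+$ count those with $(X,Y_a)=(0,1)$, and let $n_-$ count those with $(X,Y_a)=(1,0)$. On a prefix of a segment $S$, the filling $Y_a$ has at most $\delta_S(X)$ more filled cells than $X$. At most one loop of $X$ along the first column is a border loop, so
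$$n_+\le n_-+\iota+1 .$$

Each cell counted by $n_-$ starts a row segment of the cluster in which $Y_a$ falls behind $X$. If that segment is closed, $X$ has an inner loop on it. If it is open, it has length at least $L$ and contributes at least $\log n$ to $z$. Hence $n_-\le\iota+z/\log n$.

Adding over $a=1,2$, treating columns in the same way, and including the inner loops, we find that every cluster satisfies
$$\delta_{\mathcal K}(X)\le9\iota+4z/\log n+O(\log n).\tag{4}$$

Now sum (3) and (4) over the clusters in the statement, where $d\le3\delta_{\mathcal K}(X)+4$. Since $170\cdot27/10^4<1/2$, we obtain
$$z\le(1/2+o(1))z+O(\log n),$$
which is the bound on the weight. A segment that contributes $z'\ge1$ to the weight has length at most $L(1+z')$, which gives the bound on the number of cells. ∎

### 3.3 Proof of Theorem 2

Call a partial solution on $\Lambda_t$ *optimal* if it minimizes $\delta$. For a partial solution $Y$, a *small change* is the result of running the procedure of Lemma 4 on $Y$, from any cell and with any string long enough for weight $C\log n$, and substituting one of the fillings that it outputs. Lemma 4 allows any of the three fillings to play the role of $Y_0$. There are polynomially many small changes, and the algorithm is as follows.

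1. Start with the empty partial solution $Y$ on $\Lambda_0$.
2. For $t=0,\dots,n^2-1$, try every way of making at most two small changes to $Y$ and giving a value to the next cell. Among the results that are partial solutions on $\Lambda_{t+1}$, keep one with the fewest loops. Stop if there is none.
3. Output $Y$. Declare a cell inferable unless some small change to $Y$ gives a solution that differs from $Y$ at that cell.

Assume the conclusion of Lemma 6.

**The algorithm maintains an optimal partial solution.** Let $Y_1$ be optimal on $\Lambda_t$. Let $Y'$ be optimal on $\Lambda_{t+1}=\Lambda_t\cup\{x\}$, and let $Y_2$ be its restriction to $\Lambda_t$. Let $\mathcal K$ be the union of the clusters of $(X,Y_1,Y_2)$ that contain an open segment in the row or the column of $x$. There are at most two such clusters.

By the exchange property and the optimality of $Y_1$, we have $\delta_{\mathcal K}(Y_1)\le\delta_{\mathcal K}(X)$. Replacing $Y'$ by $X$ on $\mathcal K$ and at $x$ gives a partial solution on $\Lambda_{t+1}$, because both states entering $x$ become those of $X$. There are at most two loops at $x$, so the optimality of $Y'$ gives $\delta_{\mathcal K}(Y_2)\le\delta_{\mathcal K}(X)+2$. By Lemma 6, $\mathcal K$ has weight at most $C\log n$.

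Now replace $Y'$ by $Y_1$ on all the other clusters. This does not change the states entering $x$, and it does not increase $\delta$, because $Y_1$ is optimal. We obtain an optimal partial solution on $\Lambda_{t+1}$ that differs from $Y_1$ only on $\mathcal K$ and at $x$. Step 2 tries it. In particular, the final $Y$ is a solution.

**The inferable cells are found.** Suppose that a solution $Y_2$ differs from the output $Y_1$ at $x$, and let $\mathcal K$ be the cluster of $(X,Y_1,Y_2)$ in which $x$ is disputed. All solutions have equally many loops, so the exchange property gives
$$\delta_{\mathcal K}(X)=\delta_{\mathcal K}(Y_1)=\delta_{\mathcal K}(Y_2).\tag{5}$$
By Lemma 6, exchanging on $\mathcal K$ is a small change, and Step 3 finds it. Conversely, Step 3 excludes a cell only on finding two solutions that differ there. This proves part 1.

**The proportion of inferable cells.** For a cell $x$ at distance more than $r$ from the border, let $D_r(x)$ be the event that some solution differs from $X$ at $x$ and agrees with $X$ at $\ell_\infty$-distance $r$ or more from $x$.

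This event depends only on the cells within distance $r$ of $x$. Indeed, replacing a substring of a line by another with the same first and last letters preserves the description exactly when the two substrings agree after each run of zeros is shortened to one zero. So the probability $\pi_r$ of $D_r(x)$ does not depend on $n$ or $x$, and it increases to a limit $\pi$.

Take $r=\lceil\log^3n\rceil$. Suppose such a cell $x$ is not inferable, and let $Y_1=Y_2$ be a solution that differs from $X$ there. By (5) and Lemma 6, the cluster at $x$ covers $O(q^{-1}\log^2n)$ cells. So whp, for all these cells at once, $x$ fails to be inferable exactly when $D_r(x)$ holds. The number of events $D_r(x)$ that occur has variance $O(n^2r^2)$. The proportion of inferable cells therefore converges in probability to $\varphi=1-\pi$.

The cluster at $x$ does not reach the border, so (5) gives $d=3\iota$. Either $d\le z/170$ or $\iota>z/510$, and Lemma 5 covers both cases. Hence
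$$\pi\le\sum_{z\ge1}q^{\gamma z}\le q^{\gamma/2}$$
for small $q$. Finally, $\pi>0$. If a $4\times4$ square is empty except for one diagonal of its central $2\times2$ square, that diagonal can be exchanged for the other. ∎

## 4 Phase Transition

The statistic plotted in [5] is the proportion of filled cells that are inferable. Theorems 1 and 2 show that it has two regimes.

**Corollary 1.** *For fixed $0<\rho\le\rho_0$, this proportion is whp exactly zero. For fixed $\rho_1\le\rho<1$, it is whp at least $1-(1-\rho)^c/\rho-o(1)$.*

The restriction to filled cells matters. The decision problem of [5] asks whether any cell is inferable, and the probability of a positive answer does not tend to zero at any fixed density.

**Proposition 1.** *For $n\ge9$, the cell $(1,1)$ is empty in every solution with probability at least $\rho^7(1-\rho)^{74}$.*

*Proof.* Suppose that the filled cells of the $9\times9$ corner of $X$ are exactly $(1,4)$, $(1,5)$, $(2,7)$, $(4,1)$, $(5,1)$, $(7,2)$ and $(8,2)$. Then the descriptions of row 1, column 1 and column 2 begin with 2, and that of row 2 begins with 1. Filling $(1,1)$ forces $(1,2)$ and $(2,1)$, and then $(2,2)$. This contradicts row 2. ∎

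The last result restricts where almost complete inference can begin. Its proof is an entropy comparison of the kind used for random jigsaw puzzles [8]. Let $H$ be the binary entropy function, in bits.

**Proposition 2.** *The expected number of cells that are not inferable is at least*
$$(1-2\rho)H(\rho)\,n^2-2n\log_2(n+1).$$

*Proof.* A description is determined by its sum $r$ and by the letters following the first $r-1$ filled cells. Assign it the probability obtained by choosing $r$ uniformly and these letters independently with density $\rho$. Gibbs' inequality then bounds its entropy by $\log_2(n+1)+\rho nH(\rho)$. There are $2n$ descriptions, and $X$ has entropy $n^2H(\rho)$. So the conditional entropy of $X$ given the descriptions is at least the displayed quantity. If $U$ cells are not inferable then there are at most $2^U$ solutions, so this conditional entropy is at most the expectation of $U$. ∎

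At $\rho=0.42$, the upper end of the experimental window, at least 15% of the cells are in expectation not inferable on large boards. At $n=25$ the second term of the bound exceeds the first, so the effect need not be visible at that size. This suggests that the observed threshold will drift toward $1/2$ as the boards grow.

## 5 Conclusion

We have proved that inference in random Nonogram has two phases. At sufficiently low fixed density, whp no filled cell is inferable, and at sufficiently high fixed density most cells are. In both phases the puzzle can whp be solved, and its inferable filled cells identified, in polynomial time. This gives a rigorous form of the explanation proposed in [5], although it concerns algorithms rather than human players, whose sense of difficulty need not follow solver effort [7].

The constants $\rho_0$ and $1-\rho_1$ in our proofs are extremely small, and the polynomial in Theorem 2 has large degree. It remains open whether a single critical density separates the two phases, and whether random boards between them are computationally hard.

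## References

1. Basu, R., Sly, A.: Lipschitz embeddings of random sequences. Probability Theory and Related Fields 159, 721–775 (2014)
2. Batenburg, K.J., Kosters, W.A.: A reasoning framework for solving Nonograms. In: Combinatorial Image Analysis, pp. 372–383. Springer (2008)
3. Berend, D., Zucker, S.: The asymptotics of useless hint sequences in Nonograms. Journal of Integer Sequences 21, Article 18.4.2 (2018)
4. Dempsey, R., Guinn, C.: A phase transition in Minesweeper. In: FUN with Algorithms (2020)
5. Foote, A., Krizanc, D.: Nonogram: Complexity of inference and phase transition behavior. arXiv:2507.07283 (2025)
6. Gács, P.: Compatible sequences and a slow Winkler percolation. Combinatorics, Probability and Computing 13, 815–856 (2004)
7. He, C., Ju, Y., Calver, J., Gao, A.: Evaluating SAT solver metrics as predictors of human-perceived Nonogram difficulty. arXiv:2608.23300 (2026)
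8. Martinsson, A.: Shotgun edge assembly of random jigsaw puzzles. arXiv:1605.07151 (2016)
9. Peierls, R.: On Ising's model of ferromagnetism. Proceedings of the Cambridge Philosophical Society 32, 477–481 (1936)
10. Ryser, H.J.: Combinatorial properties of matrices of zeros and ones. Canadian Journal of Mathematics 9, 371–377 (1957)
11. Ueda, N., Nagao, T.: NP-completeness results for NONOGRAM via parsimonious reductions. Technical Report TR96-0008, Tokyo Institute of Technology (1996)
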